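# A Near-Minmax Distribution-Free Simulation Method for the Sum of I.I.D. Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazard rate twisting estimates the probability $\alpha$ that a sum of $N$ independent random variables exceeds a threshold. Seen as a change of measure on the underlying uniform variables, it does not depend on the law of the summands, but its cost can be exponential in $N$. We determine how well any such non-adaptive, distribution-free change of measure can perform on i.i.d. sums. We propose to twist a pooled hazard function, the Grenander log-likelihood of the uniforms, and we sample the twisted law exactly. For every $N$ and $\alpha$, its worst-case likelihood ratio over all laws is within a factor $(2+L)^C$ of the minmax value, where $L=\log(1/\alpha)$ and $C$ is an absolute constant. We find the exponent of this value whenever $N,L\to\infty$. In particular, the value is $\alpha\,e^{(2+o(1))\sqrt L}$ for $\log^4N\ll L\ll N^2$. The minmax relative variance has the same exponent up to a constant factor. For independent summands with several different laws, we characterize when a distribution-free method can be asymptotically optimal.

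*Index Terms:* Rare events, importance sampling, hazard rate twisting, minmax approach, convex minorant, method of types.

## I. Introduction

Outage and interference probabilities in communication systems are tail probabilities of sums of random variables (RVs). They are usually too small for naive Monte Carlo (MC) simulation, and importance sampling (IS) is the usual remedy. Most IS methods are built for one class of laws. Exponential twisting needs light tails [4], while the estimators of [5], [6] exploit the single big jump of heavy-tailed sums.

Hazard rate twisting, introduced by Juneja and Shahabuddin [3], is an exception. Ben Rached, Benkhelifa, Kammoun, Alouini and Tempone [1] selected its parameter by minimizing the maximum of the likelihood ratio. They proved asymptotic optimality for non-identical subexponential summands with eventually concave hazard functions, and later for arbitrary independent summands [2]. In these results the number of summands is fixed. The black-box sampler of Deo and Murthy [7] is also analyzed in fixed dimension, under regularity conditions on the tails. The universal simulation distributions of [8] dispense with knowledge of the rare set, but are built from the underlying law.

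Hazard rate twisting applies so widely because it changes the law of the uniform inputs of the simulation in a way that ignores the law of the summands. This suggests carrying out the minmax approach of [1] over *all* such changes of measure, and for all sizes of the sum. In this paper we solve that problem for independent and identically distributed (i.i.d.) summands, up to a polylogarithmic factor and with an explicit algorithm.

Section II states the problem and the contributions. Section III introduces the method and proves its near-optimality. Section IV computes its cost, gives lower bounds on the variance, and treats non-identical summands.

## II. Mathematical Background

### A. Problem Setting

Any real i.i.d. RVs can be generated as $X_i=h(V_i)$, where $V_1,\dots,V_N$ are independent and uniform on $(0,1)$, and $h(v)=F^{-1}(1-v)$ is nonincreasing. We wish to estimate $\alpha=\mathbb P(H)\in(0,1)$, where

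$$H=\Big\{v\in(0,1)^N:\ \sum_{i=1}^N h(v_i)>\gamma\Big\}.$$

Let $\mathcal H(N,\alpha)$ be the family of all such events of probability $\alpha$, over all nonincreasing $h$ and all $\gamma$. No moment, continuity or sign condition is imposed, so left tails are included. Throughout, $L=\log(1/\alpha)$, and $C$ denotes positive absolute constants that may change from line to line.

### B. Importance Sampling

A *distribution-free* change of measure is a density $g$ on $(0,1)^N$ that may depend on $N$ and $\alpha$, but not otherwise on $h$ or $\gamma$. One draws $V$ from $g$ and averages $T=\mathbf 1_H(V)/g(V)$. Define

$$R_2(g)=\sup_{H\in\mathcal H(N,\alpha)}\frac1{\alpha^2}\int_H\frac{dv}{g(v)},\qquad R_\infty(g)=\sup_{H\in\mathcal H(N,\alpha)}\ \operatorname*{ess\,sup}_{v\in H}\frac1{\alpha g(v)},$$

and let $R_2^*$ and $R_\infty^*$ be their infima over $g$. Clearly $R_2\le R_\infty$. When $R_2(g)$ is finite, $T$ is unbiased and $R_2(g)/\epsilon^2$ runs give relative standard error at most $\epsilon$. Asymptotic optimality, $\log\mathbb E_g[T^2]/\log\alpha\to2$, holds uniformly over all laws exactly when $\log R_2(g)=o(L)$. The criterion $R_\infty$ is the normalized maximal likelihood ratio used in [1].

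For continuous $F$, the hazard function at $X_i$ equals $-\log V_i$. Hazard rate twisting therefore has density $(1-\theta)^N\prod_iv_i^{-\theta}$, with $0\le\theta<1$. Testing it on the event $(0,\alpha^{1/N})^N\in\mathcal H(N,\alpha)$ gives

$$\log R_2\ge(1-\theta)L-N\log(1-\theta^2)\ge\tfrac14\min(L,N).\tag{1}$$

Thus it is not uniformly asymptotically optimal when, for instance, $L$ is proportional to $N$.

### C. Main Contributions

- We introduce pooled hazard twisting and prove that its $R_\infty$ is at most $(2+L)^CR_\infty^*$, for all $N$ and $\alpha$ (Theorem 2).
- The main step is a lower bound on the tail of an arbitrary i.i.d. sum, with a polynomial prefactor that depends neither on $N$ nor on the law (Theorem 1).
- As $N,L\to\infty$, we find the exact asymptotics of $\log R_\infty^*$ (Theorem 3) and the order of $\log R_2^*$ (Theorem 4). For $L$ proportional to $N$, the exponential cost in (1) is replaced by $e^{(2+o(1))\sqrt L}$.
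- For independent summands forming i.i.d. groups of sizes $N_1,\dots,N_K$, uniform asymptotic optimality is achievable if and only if $\sum_b\log(eN_b)=o(L)$ (Theorem 5).

Our lower bounds concern the estimators of Section II-B. Methods that use the law, or learn it adaptively, can be cheaper.

## III. Proposed Pooled Hazard Twisting

### A. General Approach

Sort the coordinates of $v$ as $v_{(1)}\le\dots\le v_{(N)}$ and put $v_{(0)}=0$. Consider the greatest convex minorant of the points $(i,v_{(i)})$, $0\le i\le N$, and call its maximal linear pieces *faces*. If face $j$ has horizontal size $k_j$ and rises by $t_j$, the *pooled hazard function* is

$$\Lambda(v)=\sum_jk_j\log\frac{k_j}{Nt_j}.$$

Equivalently, $\Lambda(v)=\sum_i\log q(v_i)$, where the nonincreasing density $q$ equals $k_j/(Nt_j)$ on consecutive intervals of lengths $t_j$. This density is Grenander's estimator [9]. We sample from

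$$g_\theta(v)=\frac{e^{\theta\Lambda(v)}}{Z_N(\theta)},\qquad Z_N(\theta)=\mathbb E\,e^{\theta\Lambda(V)},\qquad 0\le\theta<1.$$

For $N=1$ this is hazard rate twisting. We will see that $\Lambda$ is at least about $L$ on every event of $\mathcal H(N,\alpha)$. Following [1], we therefore choose the parameter $\theta^*$ that attains

$$U(N,L)=\min_{0\le\theta<1}e^{(1-\theta)L}Z_N(\theta).\tag{2}$$

We write $c=1-\theta$ and $\kappa=c^{-1/2}$.

### B. Generation of the Twisted Distribution

Let $G(z)=\Gamma(z+1)e^zz^{-z}$, with $G(0)=1$. Let $\chi(z)=z(\log z-\psi(z))$, where $\psi$ is the digamma function. It is known that $\chi$ decreases from $1$ to $1/2$ on $(0,\infty)$ and that $1/2<z^2\psi'(z)-z<1$; see [10]. Since $zG'/G=1-\chi$, the function $G$ increases. Moreover,

$$\max(1,\sqrt{2\pi z})\le G(z)\le1+\sqrt{2\pi z}.\tag{3}$$

The lower bound uses Stirling's inequality. For the upper bound, put $\varphi(y)=e^{-y}-1+y$. Then $G(z)=z\int e^{-z\varphi(y)}dy$, and it suffices to integrate the inclusion $\{\varphi\le u\}\subset[-\sqrt{2u},u+\sqrt{2u}]$.

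Define

$$m_k=\frac{G(ck)}{c\,G(k)},\qquad\sum_{n\ge0}b_nz^n=\exp\Big(\sum_{k\ge1}\frac{m_k}kz^k\Big),$$

so that $b_0=1$ and $nb_n=\sum_{k=1}^nm_kb_{n-k}$. Set $b_n=0$ for $n<0$. Since $\log m_k=\int_c^1\chi(ks)\,ds/s$, the sequence $m_k$ is nonincreasing with limit $\kappa$.

The next lemma twists the classical description of the faces of a convex minorant [11], [12].

**Lemma 1.** We have $Z_N(\theta)=b_NG(N)/G(cN)$. Under $g_\theta$, list the faces in uniformly random order. Their sizes equal $(k_1,\dots,k_d)$ with probability

$$\frac1{d!\,b_N}\prod_{j=1}^d\frac{m_{k_j}}{k_j}.\tag{4}$$

Given the sizes, $(t_1,\dots,t_d,1-\sum_jt_j)$ is Dirichlet with parameters $(ck_1,\dots,ck_d,1)$.

*Proof.* Under $\mathbb P$, the spacings $v_{(i)}-v_{(i-1)}$ have density $N!$ on their simplex. For almost every list of $k$ spacings, exactly one cyclic rotation keeps the partial sums above their chord. Hence the sizes and rises of the randomly ordered faces have density

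$$\frac{N!}{d!}\prod_j\frac{t_j^{k_j-1}}{k_j!}\quad\text{on }\sum_jt_j<1.$$

Multiplying by $e^{\theta\Lambda}$ gives the Dirichlet law. Integrating over the $t_j$ then gives

$$\frac{N!\,N^{-\theta N}}{d!\,\Gamma(cN+1)}\prod_j\frac{k_j^{\theta k_j}\Gamma(ck_j)}{k_j!}=\frac{G(N)}{G(cN)}\,\frac1{d!}\prod_j\frac{m_{k_j}}{k_j}.$$

Summing over the sizes concludes the proof. ∎

In particular $Z_N(\theta)\ge\kappa/N\to\infty$ as $\theta\to1$, so the minimum in (2) is attained. The law (4) is that of the cycle lengths of a permutation in which a $k$-cycle has weight $m_k$. Removing one cycle at a time gives the following procedure.

**Algorithm 1** (one run of pooled hazard twisting).

1. Start with $n=N$. While $n>0$, draw a size $k$ with probability $m_kb_{n-k}/(nb_n)$ and replace $n$ by $n-k$.
2. Draw the rises $t_j$ from the Dirichlet law of Lemma 1.
3. Cut each $t_j$ uniformly into $k_j$ spacings. Rotate them cyclically so that the $i$-th partial sum is at least $it_j/k_j$ for all $i$.
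4. Concatenate the faces by increasing $t_j/k_j$. The partial sums are $v_{(1)},\dots,v_{(N)}$.
5. Return $T=Z_N(\theta)\,e^{-\theta\Lambda(v)}\,\mathbf 1\{\sum_ih(v_{(i)})>\gamma\}$.

For a given $\theta$, the $b_n$ are computed once in $O(N^2)$ operations. A run then takes $O(N\log N)$ operations and $N$ evaluations of $h$.

### C. Bound on the Likelihood Ratio

We first record a classical estimate of Cartan type.

**Lemma 2.** Let $\Omega$ be the set of complex numbers at distance less than $1/25$ from $[0,2]$. If a polynomial $f$ satisfies $|f|\le1$ on $\Omega$, then

$$\int_0^2\log\frac1{|f(w)|}\,dw\le C\log\frac1{|f(0)|}.$$

*Proof.* A Riemann map that fixes $0$ and preserves the real axis reduces the claim to the unit disc and an interval $[0,r]$, $r<1$. There, $f$ is a product of finitely many Blaschke factors and a zero-free function of modulus at most $1$. It suffices to treat each factor.

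Harnack's inequality handles every factor with no zero in $|z|<(1+r)/2$. For any other Blaschke factor, the integral is bounded above and the logarithm on the right is bounded below by a positive constant. ∎

The next lemma is the core of the paper. The variable $Y$ in it may have standard deviation $\sqrt B$, and it must be kept below a constant while an arbitrary second sum stays nonnegative.

**Lemma 3.** Let $a,y\in\mathbb R^n$ and $B\ge2$, with $\sum_iy_i^2\le B$. Let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,n\}$, and put

$$A=\sum_ja_{I_j}-\sum_ia_i,\qquad Y=\sum_jy_{I_j}-\sum_iy_i.$$

Then $\mathbb P(A\ge0,\ Y\le2)\ge B^{-C}$.

*Proof.* Let $\eta=\delta/B$, where $\delta$ is a small absolute constant. The number $n_1$ of indices with $|y_i|>\eta$ is at most $B^3/\delta^2$. Exactly $n_1$ draws fall among these indices with probability

$$\frac{G(n)}{G(n-n_1)G(n_1)}\ge\frac1{G(n_1)}\ge B^{-C}.$$

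On this event the two sets of indices are resampled independently. It therefore suffices to prove $\mathbb P(A\ge0,\,Y\le1)\ge B^{-C}$ in each of the following two cases.

*Case 1: $|y_i|\le\eta$ for all $i$.* Center $a$ and $y$. This leaves $A$ and $Y$ unchanged and gives $|y_i|\le2\eta$ and $\sigma^2:=\sum_iy_i^2\le B$.

For a centered unit vector $r$, the sum $R=\sum_jr_{I_j}$ has $\mathbb ER=0$, $\mathbb ER^2=1$ and $\mathbb ER^4\le4$. Hölder's inequality gives $\mathbb ER_+\ge1/4$, and Cauchy–Schwarz then gives $\mathbb P(R\ge1/8)\ge1/64$. As $\mathbb P(R>5)\le4/625$,

$$\mathbb P(1/8\le R\le5)\ge1/128.\tag{5}$$

If $\sigma\le1/16$, we are done, since $\mathbb P(A\ge0)\ge1/128$ and $\mathbb P(Y>1)\le1/256$.

Let $\sigma>1/16$. Project $a$ on $y$ to write $A=\beta Y'+\beta'R$, where $\beta,\beta'\ge0$, $Y'=\pm Y$ and $r\perp y$. Fix smooth functions $f_1,f_2$ with values in $[0,1]$, supported in $(0,6)$ and $(0,1)$, and equal to $1$ on $[1/8,5]$ and $[1/4,3/4]$ respectively. The Berry–Esseen error for $Y'$ is at most $C\eta/\sigma$. So $\mathbb Ef_2(Y')\ge1/(C\sigma)$ for small $\delta$, which settles the case $\beta'=0$.

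Otherwise, a Taylor expansion and $\sum_ir_iy_i=0$ give

$$\begin{aligned}\big|\mathbb Ee^{\mathrm isR+\mathrm itY}-\mathbb Ee^{\mathrm isR}\,\mathbb Ee^{\mathrm itY}\big|&\le n\,\big|\mathbb Ee^{\mathrm isr_{I_1}+\mathrm ity_{I_1}}-\mathbb Ee^{\mathrm isr_{I_1}}\,\mathbb Ee^{\mathrm ity_{I_1}}\big|\\&\le2s^2|t|\eta+|s|t^2\eta\sigma.\end{aligned}$$

By Fourier inversion, $\mathbb E[f_1(R)f_2(Y')]$ differs from $\mathbb Ef_1(R)\,\mathbb Ef_2(Y')$ by at most $C\eta\sigma\le C\delta/\sigma$. By (5), it is at least $1/(C\sigma)$ for small $\delta$. Where $f_1(R)f_2(Y')>0$, we have $A\ge0$ and $Y\le1$.

*Case 2: $n\le B^C$.* Let $\xi_1,\dots,\xi_n$ be independent with the law $\nu$ of a Poisson(1) variable minus one. Given $\sum_i\xi_i=0$, the $\xi_i+1$ are distributed as the multiplicities of the draws. Let $z_i$ be an integer nearest to $ny_i$. For $J\subset\{1,\dots,n\}$ define

$$E_J=\Big\{\sum_{i\in J}\xi_i=0,\quad\sum_{i\in J}\xi_iz_i=0,\quad\sum_{i\in J}\xi_ia_i\ge0\Big\},$$

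and write $E$ for the event with the full index set. On $E$ we have $\sum_i|\xi_i|\le2n$, and hence $\sum_i\xi_iy_i\le1$. So it suffices to prove $\nu^{\otimes n}(E)\ge B^{-C}$.

As in threshold logic [13], we may assume that the $a_i$ are integers with $|a_i|\le n!\,n^n$. Indeed, there are finitely many integer vectors $\xi$ with $\xi_i\ge-1$ and zero sum, and their entries are at most $n$. For each of them, require $\xi\cdot a'\ge0$ if $\xi\cdot a\ge0$, and $\xi\cdot a'\le-1$ otherwise. This system is feasible. Cramer's rule, applied to a basic solution, gives an integer solution $a'$ of the stated size.

Let $\rho$ put masses $\frac14,\frac12,\frac14$ on $-1,0,1$. For complex $w$, set

$$\nu_w=\rho+w(\nu-\rho),\qquad F_J(w)=\nu_w^{\otimes J}(E_J).$$

Then $F_J$ is a polynomial. We bound it above on $\Omega$ and below at $0$.

For $w\in[0,2]$, $\nu_w$ is a probability law with mass at least $1/5$ at each of $-1$ and $0$. Hence, for $|\tau|\le\pi$,

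$$|\hat\nu_w(\tau)|\le\tfrac35+\tfrac25\cos(\tau/2)\le1-\tau^2/25.$$

Both $\nu$ and $\rho$ are centered with variance at most $1$, so $|\hat\nu(\tau)-\hat\rho(\tau)|\le\tau^2$. It follows that $|\hat\nu_w|\le1$ for all $w\in\Omega$. With $m=2n\cdot n!\,n^n$, Fourier inversion gives

$$F_J(w)=\frac1{(2\pi)^3}\int_{[-\pi,\pi]^3}\Big(\sum_{l=0}^me^{-\mathrm il\tau_3}\Big)\prod_{i\in J}\hat\nu_w(\tau_1+\tau_2z_i+\tau_3a_i)\,d\tau.$$

The Dirichlet kernel has $L^1$ norm $O(\log m)$, so $|F_J|\le Cn^2$ on $\Omega$.

At $w=0$ we use the pigeonhole step of the partial coloring method [14]. Here $\xi=\omega-\omega'$ for two independent vectors of fair bits. The pair $(\sum_J\omega_i,\sum_J\omega_iz_i)$ takes at most $B^C$ values, so it agrees with the pair for $\omega'$ with probability at least $B^{-C}$. By symmetry, the third condition in $E_J$ costs at most a factor $2$. Thus $F_J(0)\ge B^{-C}$.

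Lemma 2, applied to $F_J/(Cn^2)$, now gives

$$\int_0^2\log F_J(w)\,dw\ge-C\log B\quad\text{for every }J.\tag{6}$$

This use of analyticity is in the spirit of [15]. It says nothing directly about the single point $w=1$ that we need. However, $\nu=\frac12(\nu_{1+s}+\nu_{1-s})$ for every $s\in[0,1]$. We may therefore generate $\xi$ by choosing $J$ uniformly at random, and using $\nu_{1+s}$ on $J$ and $\nu_{1-s}$ on $J^c$. Since $E_J\cap E_{J^c}\subset E$,

$$\nu^{\otimes n}(E)\ge\mathbb E_J\int_0^1F_J(1+s)\,F_{J^c}(1-s)\,ds\ge B^{-C},$$

by Jensen's inequality and (6). ∎

**Theorem 1.** For every $N$, every nonincreasing $h$ and every $v\in(0,1)^N$,

$$\mathbb P\Big(\sum_ih(V_i)\ge\sum_ih(v_i)\Big)\ge\frac{e^{-\Lambda(v)}}{(2+\Lambda(v))^C}.\tag{7}$$

Consequently, for every $\alpha$ and every $\theta\in[0,1)$,

$$R_\infty(g_\theta)\le(2+L)^Ce^{(1-\theta)L}Z_N(\theta).\tag{8}$$

*Proof.* Let $w_i\le v_{(i)}$ be the value of the convex minorant at $i$. Write the length of the cell $(w_{i-1},w_i]$ as $e^{-y_i}/N$. Then $\sum_iy_i=\Lambda(v)$. The lengths add up to less than $1$, so $\sum_i\varphi(y_i)<\Lambda(v)$. In particular $\Lambda>0$. Since $\varphi(y)\ge\frac13\min(y^2,|y|)$, we get $\sum_iy_i^2\le3\Lambda+9\Lambda^2$.

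On the $i$-th cell, $h\ge a_i:=h(v_{(i)})$. Summing over the assignments of $V_1,\dots,V_N$ to cells shows that the probability in (7) is at least

$$\mathbb E\big[e^{-\sum_jy_{I_j}};\,A\ge0\big]\ge e^{-\Lambda(v)-2}\,\mathbb P(A\ge0,\,Y\le2).$$

Lemma 3 gives (7). If $v\in H\in\mathcal H(N,\alpha)$, the left side of (7) is at most $\alpha$. Hence $\Lambda(v)\ge L-C\log(2+L)$, which gives (8). ∎

**Remark 1.** Let $Q$ be the empirical law of any $N$ points with sum at least $\gamma$, let $P$ be the law of $X_1$, and suppose that $\Delta=N\,\mathrm{KL}(Q\|P)$ is finite. Splitting each atom into equal cells, one for each point on it, the same proof gives $\mathbb P(\sum_iX_i\ge\gamma)\ge e^{-\Delta}(2+\Delta)^{-C}$. The usual method of types [16] has the prefactor $(N+1)^{-|\operatorname{supp}Q|}$ instead.

### D. Near-Optimality Among All Changes of Measure

Put $M(x)=e^x\,\mathbb P(\Lambda>x)$. For $s\le1$, the map $v\mapsto sv$ adds $N\log(1/s)$ to $\Lambda$ and multiplies volumes by $s^N$. Hence $M$ is nondecreasing, and $M(0)=1$. The following lower bound adapts Shtarkov's argument from universal coding [17].

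**Lemma 4.** (a) If $q\ge0$ is a nonincreasing step function with $\int q\le1$, then $\{\sum_i\log q(v_i)\ge L\}$ is contained in an event of $\mathcal H(N,\alpha)$.

(b) $R_\infty^*\ge M(L)$.

*Proof.* (a) The set has probability at most $\alpha$ by Markov's inequality. Take $h(v)=\max(\log q(v),-r)+\epsilon(1-v)$. For large $r$ and small $\epsilon$, the set equals $\{\sum_ih(v_i)>L\}$. Since $h$ is strictly decreasing, the sum has no atoms. We can thus lower the threshold until the probability is $\alpha$.

(b) If $\Lambda(v)>L$, a small perturbation of Grenander's estimator gives a $q$ as in (a), with rational values and breakpoints, such that $\sum_i\log q(v_i)>L$. So countably many events of $\mathcal H(N,\alpha)$ cover $\{\Lambda>L\}$. Hence $g\ge1/(\alpha R_\infty(g))$ almost everywhere on this set. Integrating gives the claim. ∎

It remains to show that Chernoff's bound is nearly sharp for $\Lambda$ itself.

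**Lemma 5.** $U(N,L)\le(2+L)^CM(L)$.

*Proof.* We work under $g_\theta$ with $\theta=\theta^*$.

*A representation of $\Lambda$.* For a Gamma variable $\Gamma_z$ of shape $z$, put $\zeta_z=\Gamma_z-z-z\log(\Gamma_z/z)\ge0$. Then, for $0\le s<1$,

$$\mathbb Ee^{s\zeta_z}=\frac{G((1-s)z)}{(1-s)G(z)}\le\frac1{1-s}.$$

Its mean $\chi(z)$ and variance $z^2\psi'(z)-z$ lie in $[1/2,1]$.

Condition on the sizes, put $t=\sum_jt_j$, and take an independent $\Gamma_{cN}$. By Lemma 1, $\zeta'=-cN\log t$ is a standard exponential variable, the $\Gamma_{cN}t_j/t$ are Gamma variables of shapes $ck_j$, and all of these are independent. Substituting them gives

$$c\Lambda+\zeta_{cN}=\Sigma:=\zeta'+\sum_{j=1}^d\zeta_{ck_j},\tag{9}$$

where $\zeta_{cN}$ is independent of $\Lambda$. Let $\mu'=1+\sum_j\chi(ck_j)$ be the mean of $\Sigma$ given the sizes, and let $\mu=\mathbb E_\theta\mu'$. The conditional variance of $\Sigma$ lies in $[\mu'/2,2\mu']$.

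*Concentration of the sizes.* The differences $b_n-b_{n-1}\ge0$ have generating function $\exp\sum_k(m_k-1)z^k/k$. Their recursion and summation by parts give

$$n\Big(\frac{b_n}{b_{n-1}}-1\Big)=\kappa-1+\sum_{j\ge1}(m_j-m_{j+1})\Big(1-\frac{b_{n-1-j}}{b_{n-1}}\Big).$$

If the ratios $b_i/b_{i-1}$ are nonincreasing for $i\le n$, the right side does not increase from $n$ to $n+1$. By induction $b_n$ is log-concave, so $b_{N-k-l}b_N\le b_{N-k}b_{N-l}$. With $f_k=\chi(ck)m_k/k$, formula (4) then yields

$$\mathbb E_\theta\sum_{i\ne j}\chi(ck_i)\chi(ck_j)=\sum_{k,l}f_kf_l\frac{b_{N-k-l}}{b_N}\le\Big(\sum_kf_k\frac{b_{N-k}}{b_N}\Big)^2=(\mu-1)^2.$$

Since $\chi\le1$, we obtain $\operatorname{Var}_\theta\mu'\le\mu$, and so $\operatorname{Var}_\theta(c\Lambda)\le\operatorname{Var}_\theta\Sigma\le3\mu$.

*The case $\theta^*=0$.* Here $U=e^L$ and $\mathbb E\Lambda\ge L$. Put $u=\mathbb E\Lambda-L+1\ge1$. Then $\operatorname{Var}\Lambda\le3(u+L)$, and Cantelli's inequality gives $\mathbb P(\Lambda>L-1)\ge1/(4+3L)$. We conclude with $M(L)\ge M(L-1)$.

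*The case $\theta^*>0$.* Here $\mathbb E_\theta\Lambda=L$, so $cL\le\mu\le cL+1$. We claim that

$$\mathbb P_\theta\big(L-Cc^{-1}\log(2+L)\le\Lambda\le L+1\big)\ge(2+L)^{-C}.\tag{10}$$

If $cL$ is below a large absolute constant, the lower constraint is void, and Markov's inequality proves (10).

Otherwise, $|\mu'-\mu|\le2\sqrt\mu$ with probability at least $3/4$. Given such sizes, $\Sigma$ is a sum of order $\mu$ independent terms with bounded third moments, so its Berry–Esseen error is $O(\mu^{-1/2})$. For $\lambda\le\sqrt\mu$, its normal approximation gives mass at least $\lambda/(C\sqrt\mu)$ to $[cL-\lambda,cL]$. Taking $\lambda$ to be a large constant yields

$$\mathbb P_\theta(cL-\lambda\le\Sigma\le cL)\ge\mu^{-1/2}\ge(1+L)^{-1/2}.$$

Since $\mathbb P(\zeta_{cN}>u)\le2e^{-u/2}$, (10) follows from (9).

On the event in (10), $e^{\theta\Lambda}\le(2+L)^Ce^{-cL}\min(e^\Lambda,e^L)$. Taking expectations under $\mathbb P$, we find

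$$e^{cL}Z_N(\theta)\le(2+L)^C\,\mathbb E\min(e^\Lambda,e^L)=(2+L)^C\Big(1+\int_0^LM(x)\,dx\Big).$$

The last factor is at most $(1+L)M(L)$. ∎

We can now state the main result.

**Theorem 2.** There is an absolute constant $C$ such that, for every $N\ge1$ and $\alpha\in(0,1)$,

$$(2+L)^{-C}\,U(N,L)\le R_\infty^*\le R_\infty(g_{\theta^*})\le(2+L)^C\,U(N,L).$$

*Proof.* Combine Lemmas 4 and 5 with (8). ∎

**Remark 2.** Knowledge of $\alpha$ is not essential. Let $\theta_j$ attain (2) at $L=j$. By (8) and $U(N,\lceil L\rceil)\le e\,U(N,L)$, the single density $\sum_{j\ge1}g_{\theta_j}/(j(j+1))$ satisfies the upper bound of Theorem 2 for all $\alpha$ at once. The mixture can be truncated at any known integer upper bound on $L$.

## IV. Applications

### A. The Cost of Large Sums

Define

$$\Psi_N(c)=N\log\Big(1+\frac1{cN}\Big)+(\kappa-1)\log(1+cN),\qquad\Phi(N,L)=\min_{0<c\le1}\big[cL+\Psi_N(c)\big].$$

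**Lemma 6.** For all $N$ and $c\in(0,1]$,

$$Z_N(1-c)\le\kappa\,e^{1/c}(eN)^{\kappa-1}.\tag{11}$$

For each $\epsilon>0$ there is a $C_\epsilon$ such that $|\log Z_N(1-c)-\Psi_N(c)|\le\epsilon\Psi_N(c)+C_\epsilon$ for all $N\ge C_\epsilon$ and $c\in(0,1]$.

*Proof.* Let $x=1/c$. The Borel probabilities $\beta_k=1/(kG(k))=k^{k-1}e^{-k}/k!$ sum to $1$. By (3) and $m_k\ge\kappa$,

$$\max\Big(x\beta_k,\frac\kappa k\Big)\le\frac{m_k}k\le\min\Big(x\beta_k+\frac\kappa k,\ x\beta_k(1+\sqrt{2\pi c})^k\Big).\tag{12}$$

Also $b_N\le Z_N\le\min(\kappa,G(N))\,b_N$ by Lemma 1.

Lagrange inversion shows that the $N$-th coefficient of $\exp(x\sum_k\beta_kz^k)$ is

$$\frac{x(x+N)^{N-1}e^{-N}}{N!}=\frac{(1+x/N)^N}{(1+cN)\,G(N)}.\tag{13}$$

The coefficients $e_n=\prod_{j\le n}(1+(\kappa-1)/j)$ of $(1-z)^{-\kappa}$ are nondecreasing. For $n\ge1$ they satisfy

$$(\kappa-1)\log(1+n/\kappa)\le\log e_n\le(\kappa-1)\log(en).$$

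Hence (12) gives $e_N\le b_N\le e^xe_N$, which proves (11).

For the second claim, it suffices to consider three kinds of sequences with $N\to\infty$.

If $cN$ is bounded, (12) and (13) show that $\log Z_N=N\log(1+x/N)+O(\sqrt N)$. The same holds for $\Psi_N$, and the main term is at least of order $N$.

If $x$ is bounded, both $\log Z_N$ and $\Psi_N$ equal $(\kappa-1)\log N+O(1)$.

If $x\to\infty$ and $cN\to\infty$, then $\Psi_N=(1+o(1))x+(\kappa-1)\log N$, and (11) gives the upper bound. For the lower bound, fix $k_0$ and put $p(z)=\sum_{k\le k_0}(x\beta_k-\kappa)z^k$, whose coefficients are eventually positive. By (12), $b_N$ is at least the $N$-th coefficient of $e^{p(z)}(1-z)^{-\kappa}$. Since $p'(1)=o(N)$, at least half of the total $e^{p(1)}$ comes from degrees at most $N/2$. Thus $b_N\ge\frac12e^{p(1)}e_{\lceil N/2\rceil}$, and letting $k_0$ grow concludes the proof. ∎

**Theorem 3.** If $N\to\infty$ and $L\to\infty$ in any manner, then

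$$\log R_\infty^*\sim\log R_\infty(g_{\theta^*})\sim\Phi(N,L).$$

*Proof.* For every fixed $n\le N$, we have $\Phi\ge\min_{c>0}[cL-n\log(cn)]\ge n\log(L/n^2)$. Hence $\log L=o(\Phi)$. Lemma 6 gives $\log U\sim\Phi$, and Theorem 2 applies. ∎

Elementary minimization gives the following regimes.

| Range of $L$ | Choice of $1-\theta$ | Equivalent of $\Phi(N,L)$ |
|---|---|---|
| $L\le\frac12\log N$ | $1$ | $L$ |
| $\frac12\log N\le L\ll\log^4N$ | $\big(\frac{\log N}{2L}\big)^{2/3}$ | $3\big(\frac14L\log^2N\big)^{1/3}-\log N$ |
| $\log^4N\ll L\ll N^2$ | $L^{-1/2}$ | $2\sqrt L$ |
| $L\gg N^2$ | $N/L$ | $N\log(L/N^2)$ |

The last row has the same form of twisting parameter as [1]. The first row shows that, for $\alpha\ge N^{-1/2}$, no distribution-free density improves on the exponent of $R_\infty$ achieved by naive MC.

### B. Lower Bound on the Variance

A large likelihood ratio does not always imply a large variance, so $R_2^*$ needs its own argument. A *packing* consists of disjoint sets $D_1,\dots,D_p\subset(0,1)^N$, nonincreasing step densities $q_1,\dots,q_p$, and numbers $\eta>0$ and $|\ell_t|\le B$ such that

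$$\sum_i\log q_t(v_i)\ge\ell_t\ \text{ on }D_t,\qquad e^{\ell_t}\,\mathbb P(D_t)\ge\eta.$$

We call $B$ its *level* and $\log(p\eta^2)$ its *gain*.

**Lemma 7.** If a packing has level at most $L$, then $\log R_2^*\ge\text{gain}-2-\log(2L+2)$.

*Proof.* At least $p/(2L+2)$ of the $\ell_t$ have the same integer part $\ell$. Keep these, and set $s=e^{-(L-\ell)/N}$. The sets $sD_t$ are disjoint and have probability at least $\eta\alpha/e$. By Lemma 4(a), applied to $q_t(\cdot/s)/s$, each lies in an event of $\mathcal H(N,\alpha)$.

Any density $g$ gives mass at most $(2L+2)/p$ to one of them. The inequality $\int_D1/g\ge\mathbb P(D)^2/\int_Dg$ for that set proves the claim. ∎

**Lemma 8.** There are absolute constants $C_0$ and $C_1\ge4$ for which the following packings exist.

(a) For integers $1\le n\le\min(N,m)$: level $nm$ and gain at least $n\log(m/n)-6n$.

(b) For real $u\ge1$ and an integer $d$ with $C_0u^2\le d\le\frac14u\log N$: level $C_1du^2$ and gain at least $d/16$.

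*Proof.* (a) For each $n$-element set $J\subset\{1,\dots,m\}$, take

$$q_J(v)=1-\frac nN+\sum_{j\in J}e^j\,\mathbf 1\{v\le e^{-j}/N\},\qquad\ell_J=\sum_{j\in J}j-n.$$

Let $D_J$ be the event that one coordinate lies in $(e^{-j-1}/N,e^{-j}/N]$ for each $j\in J$, and all the others exceed $1/(eN)$. The likelihood condition holds because $(1-n/N)^{N-n}\ge e^{-n}$. Since $N!/((N-n)!\,N^n)\ge e^{-n}$,

$$e^{\ell_J}\,\mathbb P(D_J)\ge e^{-2n}(1-1/e)^{n+1}\ge e^{-3n}.$$

Finally, there are at least $(m/n)^n$ sets $J$.

(b) We use geometric cells, as in [18]. The assumptions imply $u\le\log N$ and $d\le\log^2N$, and they force $N$ to be large when $C_0$ is. Starting from $0$, lay consecutive cells of lengths $\lambda_j/N$, where $\lambda_j=\sqrt N\,e^{j/u}\le N^{3/4}$ for $1\le j\le d$.

For $\omega\in\{0,1\}^d$, let $f_\omega=18(2u+\omega_j)/\sqrt{\lambda_j}$ on cell $j$, and $f_\omega=0$ beyond the cells. This function is nonincreasing because $2ue^{1/(2u)}\ge2u+1$. Put $q_\omega=1+f_\omega-\int f_\omega$, and draw $N$ points from $q_\omega$.

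The count in cell $j$ has variance at most $2\lambda_j$, and its mean is within $\sqrt{\lambda_j}$ of $\lambda_j+18(2u+\omega_j)\sqrt{\lambda_j}$. Comparing it with $\lambda_j+(36u+9)\sqrt{\lambda_j}$ thus recovers $\omega_j$ with error probability at most $1/32$. So fewer than $d/8$ bits are wrong with probability at least $3/4$.

Let $\sigma=54u\sqrt d$, so that $N\int(q_\omega-1)^2\le\sigma^2$. The log-likelihood $\sum_i\log q_\omega(v_i)$ has mean in $[0,\sigma^2]$. Its variance is at most $\sigma^2$, because $q\log^2q\le(q-1)^2$. Let $D_\omega$ be the event that it is within $2\sigma$ of its mean and fewer than $d/8$ bits are wrong. This event has probability at least $1/2$ under $q_\omega$. Taking $\ell_\omega$ to be the mean minus $2\sigma$, we get $e^{\ell_\omega}\mathbb P(D_\omega)\ge e^{-4\sigma}/2$.

By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ words $\omega$ at mutual distance at least $d/4$. Their sets $D_\omega$ are disjoint. The level is $\sigma^2$, and the gain is at least $d/8-8\sigma-\log4\ge d/16$ for large $C_0$. ∎

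**Theorem 4.** For all sufficiently large $N$ and $L$, $\log R_2^*\ge\Phi(N,L)/C$. Hence $\log R_2^*$ and $\log R_2(g_{\theta^*})$ are both of order $\Phi(N,L)$.

*Proof.* Since $\log L=o(\Phi)$, it suffices to find a packing of level at most $L$ whose gain has order at least $\Phi$. Fix a small absolute $\epsilon>0$.

If $L\le\epsilon\log^4N$, use Lemma 8(b) with $u=\max(1,(L/\log N)^{1/3})$ and $d=\lfloor L/(C_1u^2)\rfloor$. It applies because $L/u^3\le\log N$ and $L/u^4\ge\min(L,\epsilon^{-1/3})$. The choice $c=u^{-2}$ gives $\Phi=O(d)$.

If $\epsilon\log^4N<L\le e^8N^2$, use Lemma 8(a) with $n=\lfloor\sqrt L/e^4\rfloor$ and $m=\lfloor L/n\rfloor$. The gain is at least $n$, and $c=L^{-1/2}$ gives $\Phi=O(\sqrt L)$.

If $L>e^8N^2$, take $n=N$ and $m=\lfloor L/N\rfloor$. The gain is at least $N\log(L/(e^7N^2))$, and $c=N/L$ gives $\Phi\le N\log(L/N^2)+3N$.

The upper bounds follow from $R_2\le R_\infty$ and Theorem 3. ∎

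### C. Non-Identically Distributed Summands

Suppose now that the independent summands form known groups of sizes $N_1,\dots,N_K$, with an arbitrary common law within each group. Define $R_2$ and $R_\infty$ as before, with one function $h_b$ for each group, and put $D=\sum_b\log(eN_b)$.

**Theorem 5.** Let $L\to\infty$, with the groups allowed to vary. Distribution-free densities with $\log R_2=o(L)$ exist if and only if $D=o(L)$. In that case, independent pooled twisting of the groups, with a suitable common $\theta$, achieves $\log R_\infty=o(L)$.

*Proof.* Let $v\in H$, and let $\Lambda_b$ be the pooled hazard of its $b$-th group. The event $H$ contains all points whose group sums are each at least those of $v$. By (7), for fixed $c$,

$$L\le\sum_b\big[\Lambda_b+C\log(2+\Lambda_b)\big]\le(1+c)\sum_b\Lambda_b+C_cK,$$

where $C_c$ depends only on $c$. With (11), this gives $\log R_\infty\le2cL+C_cD$ after enlarging $C_c$. If $D=o(L)$, it remains to let $c\to0$ slowly enough.

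Conversely, for every $y\in[1,\log(eN_b)]$, group $b$ has a packing of level at most $Cy$ and gain at least $y/C$. For $y\le16C_0$, use Lemma 8(a) with $n=1$ and $m=\lceil e^{y+6}\rceil$. For larger $y$, use Lemma 8(b) with $u=1$ and $d=\lfloor y/8\rfloor$. The value $y=0$ corresponds to the trivial packing, consisting of the whole cube.

Levels and gains add under Cartesian products, and the proofs of Lemmas 4(a) and 7 apply with one density for each group. Choose values $y_b$ whose sum lies within $1$ below $\min(D,L/C)$. Then

$$\log R_2^*\ge\min(D,L)/C-O(\log L),$$

so $\log R_2^*=o(L)$ forces $D=o(L)$. ∎

**Remark 3.** With groups of size one, the method is hazard rate twisting. For arbitrary non-identical summands, hazard rate twisting is therefore uniformly asymptotically optimal whenever any distribution-free change of measure is, namely when $N=o(L)$.

## V. Conclusion

Pooling the hazards of identically distributed summands gives an explicit change of measure that is minmax optimal among distribution-free ones for the likelihood ratio criterion, up to a power of $2+\log(1/\alpha)$. It is asymptotically optimal over all i.i.d. sums when $\log N=o(\log(1/\alpha))$, and otherwise no distribution-free change of measure is. The constant $C$ produced by our proofs is large, and we have not studied the method numerically. For the variance criterion we have determined the order of the exponent, but not its exact constant.
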